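\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A sharp cyclic approximation criterion]{Moderate deviations of suprema of Gaussian polynomials\\ A sharp cyclic approximation criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X(t)=\sum_k a_k(g_k\cos L_kt+g_k'\sin L_kt)$ be a finite sum with real coefficients, real frequencies and independent $\mathcal N(0,1)$ variables $g_k,g_k'$. Let $X^\perp$ be obtained by replacing each $L_k$ with $L_k+\delta_k$. We prove that for any interval $I$ of length $U$, any real $\Theta$ and any $h>0$,
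\[
\P\Big\{\sup_I X\le\Theta-h\Big\}\le\P\Big\{\sup_I X^\perp\le\Theta\Big\}
+2\min\Big\{e^{-\frac{(h-C\mu)_+^2}{C^2\sigma^2}},\,e^{-\frac{2h^2}{\rho^2}}\Big\}.
\]
Here $C$ is absolute, $\sigma^2=\sum a_k^2\min(1,U^2\delta_k^2)$, $\rho^2=U^2\sum a_k^2\delta_k^2$, and $\mu$ is the expected supremum over $I$ of the polynomial with frequencies $\delta_k$. The error does not involve the $L_k$. In the worst case over all real frequencies and levels, $\mu$ and $\sigma$ are optimal up to absolute constants, and the constant in $2h^2/\rho^2$ is optimal. This improves Weber's cyclic approximation criterion. In particular, rounding all frequencies to one denominator $N$ changes the supremum over $[0,U]$ by at most $U\sqrt A/N$ in $L^2$, where $A=\sum a_k^2$. The proof rests on a dimension-free rotation inequality for Gaussian maxima.

We also prove a direct deviation bound for arbitrary real frequencies. When the $L_k/2\pi$ are distinct positive integers and $u\ge1$, it gives
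$\P\{\sup_{[0,1]}X\le u\sqrt A\}\le2\exp(-cA^2e^{-u^2/2}/\sum a_k^4)$.
\end{abstract}

\maketitle

\section{Introduction-Results}\label{s1}

This paper is about estimates of the form
\begin{equation}\label{type}
\P\Big\{\sup_{t\in I}X(t)\le\Theta\Big\}\le e^{-\Upsilon},
\end{equation}
with $\Theta$ and $\Upsilon$ large, and about their transfer from one Gaussian polynomial to another. Let $K$ be a finite set of indices, let $g_k,g_k'$ be independent $\mathcal N(0,1)$ variables, and let $a_k,L_k,\ell_k$ be reals. Put
\begin{equation}\label{X}
\begin{split}
X(t)&=\sum_{k\in K}a_k\big(g_k\cos L_kt+g_k'\sin L_kt\big),\\
X^\perp(t)&=\sum_{k\in K}a_k\big(g_k\cos \ell_kt+g_k'\sin \ell_kt\big).
\end{split}
\end{equation}
Both processes are stationary, with variance $A=\sum_{k\in K}a_k^2$, which we assume positive. If the $\ell_k$ are rational, $X^\perp$ is periodic. Our starting point is the following criterion.

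\begin{theorem}[Weber \cite{W}, Th.\,1.9]\label{weber}
Let $(L_k)$ be positive, increasing and unbounded, let $\sum_{k\ge1}a_k^2=\infty$, and let $N_k\ge k$ be non-decreasing integers. Take $K=\{k:y\le k\le x\}$, $1\le y\le x$, and $\ell_k=\lfloor N_kL_k\rfloor/N_k$. For $U\ge1$ and $0<h<\Theta$,
\begin{equation}\label{weber.eq}
\P\Big\{\sup_{[1,U]}X\le\Theta-h\Big\}\le\P\Big\{\sup_{[1,U]}X^\perp\le\Theta\Big\}
+2\exp\Big\{-\frac{ch^2}{\Delta^2\log\kappa([1,U])}\Big\}.
\end{equation}
Here $\kappa([1,U])$ counts the blocks $[N_{j-1},N_j[$ contained in $[1,U]$. If $U\le y$, then $\Delta=U(A\sum_{k\in K}N_k^{-2})^{1/2}$. If $y<U$, and $\kappa_0$ is the last index with $N_{\kappa_0}\le U$, then
\[
\Delta=y\Big(A\sum_{k\in K}N_k^{-2}\Big)^{\frac12}+\sum_{y\le k<\kappa_0}|a_k|
+\sup_{y\le N_j\le U}N_j\Big(\sum_{j\le k\le x}N_k^{-2}\sum_{j\le k\le x}a_k^2\Big)^{\frac12}.
\]
\end{theorem}

The proof in \cite{W} bounds $\sup|X-X^\perp|$. We shall see that $|\sup X-\sup X^\perp|$ can be far smaller, and that it admits a bound in which the frequencies enter only through $\ell_k-L_k$. This is our main result, Theorem \ref{main}. We first state two direct estimates of type \eqref{type}. Throughout, $\Psi(u)=\P\{\mathcal N(0,1)>u\}$, and $c,C$ are positive absolute constants which may change from line to line.

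\subsection{The trigonometrical case.}
Let $L_k=2\pi j_k$, where the $j_k$ are distinct positive integers, and put $B=\sum_{k\in K}a_k^4$. Using the decoupling inequality of Klein, Landau and Shucker \cite{KLS}, Weber \cite[Prop.\,3.2]{W} obtains \eqref{type} for $I=[0,\e]$ and $\Theta=u\sqrt A$, with
\begin{equation}\label{weber.trig}
\Upsilon=\frac{\e A\,\Psi(u)}{\sqrt B+1}.
\end{equation}
This is the estimate behind \cite[Th.\,1.6]{W}. For $\e=1$, the H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}, applied on a fine grid, gives the larger exponent $2A\Psi(u)/\max a_k^2$. We prove

\begin{theorem}\label{trig}
Let $0<\e\le1$, $n_\e=\e A^2/B$ and $u\ge1$. Then
\[
\P\Big\{\sup_{[0,\e]}X\le u\sqrt A\Big\}\le
2\exp\Big\{-c\min\Big(n_\e e^{-u^2/2},\ \frac1{u^2}\sqrt{\frac{n_\e}{1-\e}}\Big)\Big\}.
\]
For $\e=1$ the right side is $2\exp\{-cA^2e^{-u^2/2}/B\}$. If moreover $a_k=1$ and $j_k=k$ for $1\le k\le n$, so that $A^2/B=n$, the left side is at least $\exp\{-Cne^{-u^2/2}\}$.
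\end{theorem}

The exponent \eqref{weber.trig} is at most $\sqrt{n_\e}\,\Psi(u)$, and $A^2/B\ge A/\max a_k^2$. Take for instance $\e=1$, $B$ bounded, $A\to\infty$ and $\Theta=\sqrt{2\eta A\log A}$. The exponent $A^{1-\eta}/\sqrt{\log A}$ of \cite[Th.\,1.6]{W} becomes $A^{2-\eta}$, and the useful range $0<\eta<1$ becomes $0<\eta<2$.

\subsection{The almost periodic case.}
Periodicity is in fact not needed. For $U>0$, and with $\sinc s=(\sin s)/s$, put
\[
B_U=\sum_{m\ge0}\Big(\sum_{k:\ m\le U|L_k|<m+1}a_k^2\Big)^2,\qquad
V_U=\sum_{k\in K}a_k^2\sinc^2(UL_k/2).
\]

\begin{theorem}\label{ap}
For any real frequencies $L_k$, any $U>0$ and any $u\ge1$,
\[
\P\Big\{\sup_{[0,U]}X\le u\sqrt A\Big\}\le
2\exp\Big\{-c\min\Big(\frac{A^2}{B_U}\,e^{-u^2/2},\ \frac{A}{u^2V_U}\Big)\Big\}.
\]
\end{theorem}

As an example, let $a_k=1$ and $L_k=\log k$ for $2\le k\le x$, and let $1\le U\le x$. Each inner sum in $B_U$ has at most $2x/U$ terms, so $A^2/B_U\ge cU$. Also $A/V_U\ge cU^2$. The bound is thus $2\exp\{-cUe^{-u^2/2}\}$. For strongly correlated processes, such as the sums over primes studied by Harper \cite{H}, Theorem \ref{ap} does not reach the typical height of the supremum. The criterion below applies at every height.

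\subsection{An approximation criterion.}
Let now $L_k$ and $\ell_k$ be arbitrary reals, and put $\delta_k=\ell_k-L_k$. Introduce the polynomial built on these differences,
\[
Z(t)=\sum_{k\in K}a_k\big(g_k\cos\delta_kt+g_k'\sin\delta_kt\big),
\]
and, for $U>0$, the three numbers
\[
\mu=\E\sup_{[0,U]}Z,\qquad
\sigma^2=\sum_{k\in K}a_k^2\min(1,U^2\delta_k^2),\qquad
\rho^2=U^2\sum_{k\in K}a_k^2\delta_k^2 .
\]
We assume $\sigma>0$, since otherwise $X=X^\perp$.

\begin{theorem}[\bf Approximation criterion]\label{main}
There is an absolute constant $C$ with the following properties.

{\rm (i)} For any non-empty $T\subset[0,U]$ and any $z\ge0$,
\[
\P\Big\{\big|\sup_TX-\sup_TX^\perp\big|>C(\mu+\sigma z)\Big\}\le2e^{-z^2}.
\]

{\rm (ii)} For any non-empty $T\subset[-U,U]$ and any $h>0$,
\[
\P\Big\{\big|\sup_TX-\sup_TX^\perp\big|>h\Big\}\le2e^{-h^2/(2\rho^2)},\qquad
\E\big|\sup_TX-\sup_TX^\perp\big|^2\le\rho^2 .
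\]

{\rm (iii)} For any interval $I$ of length at most $U$, any real $\Theta$ and any $h>0$,
\[
\P\Big\{\sup_IX\le\Theta-h\Big\}\le\P\Big\{\sup_IX^\perp\le\Theta\Big\}
+2\min\Big\{e^{-\frac{(h-C\mu)_+^2}{C^2\sigma^2}},\ e^{-\frac{2h^2}{\rho^2}}\Big\}.
\]
\end{theorem}

The roles of $X$ and $X^\perp$ can be exchanged in (iii). Claim (ii) says that the two suprema obey the same bound as the two values at the single point $t=U$. General comparison inequalities for Gaussian maxima, such as those of Chatterjee \cite{Ch} and of Chernozhukov, Chetverikov and Kato \cite{CCK}, carry a factor depending on the size of the index set. No such factor occurs here, however fast $X$ oscillates.

The quantity $\mu$ is easy to estimate.

\begin{proposition}\label{size}
We have $c\sigma\le\mu\le C\sigma\sqrt{\log(2+U\max_k|\delta_k|)}$. Further, for any $J\subset K$,
\begin{equation}\label{split}
\mu\le2\sum_{k\in J}|a_k|+U\Big(\sum_{k\in K\setminus J}a_k^2\delta_k^2\Big)^{1/2}.
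\end{equation}
\end{proposition}

\begin{corollary}\label{cor.weber}
In the setting of Theorem \ref{weber}, assume that $U\le y$ or that $[y,U]$ contains some $N_j$. Then $\mu\le3\Delta$, and \eqref{weber.eq} holds with the error term
\[
2\exp\{-ch^2/\mu^2\}\le2\exp\{-ch^2/(9\Delta^2)\}.
\]
\end{corollary}

The assumption only ensures that the supremum in the definition of $\Delta$ is not taken over an empty set. The next theorem shows that the criterion is optimal for every choice of the data $a_k,\delta_k,U$.

\begin{theorem}\label{opt}
Fix $U$, $(a_k)$ and $(\delta_k)$ with $\sigma>0$. Let $I=[0,U]$ and $\ell_k=L_k+\delta_k$.

{\rm (i)} If $L_k=0$ for all $k$, then $W=\sup_IX^\perp-\sup_IX$ satisfies $\E W=\mu$ and
\[
\P\{W\ge c(\mu+\sigma z)\}\ge ce^{-z^2},\qquad z\ge0 .
\]

{\rm (ii)} There exist reals $L_k$ such that $\sup_IX^\perp\ge0$ almost surely, while
\[
\liminf_{h\to\infty}\frac1{h^2}\log\P\Big\{\sup_IX\le-h\Big\}\ge-\frac1{2s^2},
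\]
with $s\ge\sigma/(2\pi)$. If $U|\delta_k|\le\pi$ for all $k$, one can take $s^2=\sum_ka_k^2\sin^2(U\delta_k/2)$.
\end{theorem}

By (i), Theorem \ref{main}-(i) is sharp up to constants. Since the means differ by $\mu$, no other coupling reduces the shift. By (ii), applied with $\Theta=-1$, the variance $\sigma^2$ in Theorem \ref{main}-(iii) has the right order. As $U\max|\delta_k|\to0$ we have $4s^2\sim\rho^2$, so the constant in $2h^2/\rho^2$ cannot be increased. These are worst-case statements, over all real frequencies and all real levels. For particular frequencies the error may be smaller.

Finally, the criterion passes to arbitrary spectra. Write $W_2$ for the quadratic Wasserstein distance between probability measures on $\R$.

\begin{corollary}\label{wass}
For $i=1,2$, let $Y_i$ be a centered stationary Gaussian process with continuous paths and covariance $\int\cos(\lambda t)\dd\nu_i(\lambda)$, where $\nu_i$ is a probability measure on $\R$. Then
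\[
W_2\Big(\mathrm{law}\big(\sup_{[0,U]}Y_1\big),\ \mathrm{law}\big(\sup_{[0,U]}Y_2\big)\Big)\le\frac U2\,W_2(\nu_1,\nu_2).
\]
\end{corollary}

\medskip
{\bf Discussion.} Take $K=\{1\le k\le x\}$ and $\ell_k=\lfloor N_kL_k\rfloor/N_k$, so that $|\delta_k|\le1/N_k$.

\smallskip
--- Let $N_k\equiv N$, a choice excluded from Theorem \ref{weber}. Then $X^\perp$ has period $2\pi N$ and $\rho\le U\sqrt A/N$. Hence
\[
\P\Big\{\sup_{[0,U]}X\le\Theta-h\Big\}\le\P\Big\{\sup_{[0,U]}X^\perp\le\Theta\Big\}
+2\exp\Big\{-\frac{2N^2h^2}{U^2A}\Big\}.
\]
In \cite[\S1.2]{W} the length of the approximating cycle is left as a problem to be treated case by case. We see that a cycle of length $2\pi\lceil U/\e\rceil$ always gives accuracy $\e\sqrt A$ in $L^2$, whatever the number and the arithmetic nature of the frequencies.

\smallskip
--- Let $N_k=k$, $a_k=1$ and $U\ge2$. Then $\Delta\ge\sqrt A$, so the error in \eqref{weber.eq} is small only if $h$ exceeds the standard deviation of $X$. In contrast, $\sigma^2\le3U$ and $\mu\le C\sqrt{U\log U}$, uniformly in $x$.

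\smallskip
--- No estimate of $\sup|X-X^\perp|$ can give Theorem \ref{main}. Let $U=1$, and take $n$ terms with $a_k=\delta_k=1$ and $L_k=R\theta_k$, where the $\theta_k$ are linearly independent over $\Q$. By Kronecker's theorem, as $R\to\infty$,
\[
\sup_{[0,1]}|X-X^\perp|\longrightarrow2\sin(1/2)\sum_{k\le n}(g_k^2+g_k'^2)^{1/2}.
\]
The limit is of order $n$, whereas $\rho=\sqrt n$.

\medskip
\noindent{\it Notation.} We write $G=(g_k,g_k')_{k\in K}$, a standard Gaussian vector, and $s_+=\max(s,0)$. The symbol $|\cdot|$ also denotes the Euclidean norm and the Lebesgue measure.

\section{Some inequalities for Gaussian processes}\label{s2}

We collect the known results to be used. The first follows from Rice's formula for upcrossings \cite[Ch.\,7]{LLR}.

\begin{lemma}\label{rice}
Let $Y$ be a polynomial as in \eqref{X}, with variance $1$ and frequencies bounded in modulus by $\Lambda$. For any interval $I$ and any $u\ge0$,
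\[
\P\Big\{\sup_IY>u\Big\}\le\Psi(u)+\frac{|I|\Lambda}{2\pi}\,e^{-u^2/2}.
\]
\end{lemma}

Paouris and Valettas \cite[Remark 2.4.3]{PV} deduced from Ehrhard's inequality that a square integrable convex function $F$ of $G$ satisfies $\P\{F-\E F<-z\sqrt{\Var F}\}\le e^{-z^2/1000}$ for $z>1$. Letting $z$ increase to $\E F/\sqrt{\Var F}$ gives the following bound, which is trivial when this ratio is at most $1$.

\begin{lemma}\label{pv}
If $F\ge0$ is a non-constant, square integrable convex function of $G$, then $\P\{F=0\}\le2\exp\{-c(\E F)^2/\Var F\}$.
\end{lemma}

The next statement combines the generic chaining tail bound \cite[Th.\,3.2]{D}, \cite[Th.\,2.2.27]{T2} with Talagrand's majorizing measure theorem \cite{T1}.

\begin{theorem}\label{chain}
Let $\{Z(s),s\in S\}$ be a centered Gaussian process on a finite set, and let $d(s,s')=\|Z(s)-Z(s')\|_2$. Let $\{H(s),s\in S\}$ be any real process such that
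\[
\P\big\{|H(s)-H(s')|>3z\,d(s,s')\big\}\le2e^{-z^2},\qquad s,s'\in S,\ z\ge0 .
\]
Then for any $s_0\in S$ and $z\ge1$,
\[
\P\Big\{\max_{s\in S}|H(s)-H(s_0)|>C\big(\E\max_SZ+z\max_{S\times S}d\big)\Big\}\le e^{-z^2}.
\]
\end{theorem}

For the lower bound in Theorem \ref{trig} we also use Royen's correlation inequality \cite{R}: $\P\{G\in E\cap E'\}\ge\P\{G\in E\}\,\P\{G\in E'\}$ for closed symmetric convex sets $E,E'$.

\section{Proofs of Theorems \ref{trig} and \ref{ap}}\label{s3}

\subsection{Intermediate results}
Put
\[
Y=\frac X{\sqrt A},\qquad r(t)=\E\,Y(0)Y(t)=\frac1A\sum_ka_k^2\cos L_kt,\qquad
\beta=\frac1U\int_{-2U}^{2U}r(t)^2\dd t .
\]
The second claim below is proved by a level set argument in the spirit of Hal\'asz \cite{Ha}.

\begin{lemma}\label{level}
We have $\beta\le CB_U/A^2$. If $\beta<1/4$ and $u\ge1$, then
\begin{equation}\label{level.eq}
\frac1U\int_{-U}^Ur(t)^2e^{-u^2(1-|r(t)|)/8}\dd t\le\frac{C\beta}u .
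\end{equation}
\end{lemma}

\begin{proof}
We may assume $L_k\ge0$. Bound $A|r(t)|$ by $|\sum a_k^2e^{iL_kt}|$, and the indicator of $[-2U,2U]$ by $2(1-|t|/4U)_+$. If $A_m$ denotes the $m$-th inner sum in $B_U$, we get
\[
A^2\beta\le8\sum_{j,k}a_j^2a_k^2\sinc^2\big(2U(L_j-L_k)\big)
\le C\sum_{m,m'}\frac{A_mA_{m'}}{1+(m-m')^2}\le CB_U .
\]

Let now $\beta<1/4$, and put $\vartheta(t)=\arccos|r(t)|$. This is the angle between the lines spanned by $Y(s)$ and $Y(s+t)$ in $L^2(\P)$. Hence $|\vartheta(s+t)-\vartheta(s)|\le\vartheta(t)$. Since $\beta<1/4$, the continuous function $\vartheta$, which vanishes at $0$, exceeds $\pi/3$ somewhere in $[0,U]$.

For $0<\alpha\le\pi/12$ let $E_\alpha=\{t\in[-U,U]:\vartheta(t)\le\alpha\}$. For each integer $0\le j\le\pi/(9\alpha)$, choose $t_j\in[0,U]$ with $\vartheta(t_j)=3j\alpha$. On $t_j+E_\alpha$ we have $|\vartheta-3j\alpha|\le\alpha$. These translates are therefore disjoint subsets of $[-2U,2U]$, on which $|r|\ge\cos(5\pi/12)>1/4$. Thus $\frac\pi{9\alpha}|E_\alpha|\le16U\beta$, so that $|E_\alpha|\le C\alpha U\beta$.

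We have $1-|r|\ge\vartheta^2/3$. The set $\{\vartheta>\pi/12\}$ contributes at most $\beta e^{-cu^2}$ to the left side of \eqref{level.eq}. The remaining part is at most
\[
\frac1U\int_0^\infty|E_{\min(\alpha,\pi/12)}|\,\frac{u^2\alpha}{12}\,e^{-u^2\alpha^2/24}\dd\alpha
\le C\beta\int_0^\infty u^2\alpha^2e^{-u^2\alpha^2/24}\dd\alpha\le\frac{C\beta}u .\qedhere
\]
\end{proof}

\begin{lemma}\label{cov}
Let $u\ge1$. Let $\Gamma(q)$ be the covariance of $(\xi-u)_+$ and $(\xi'-u)_+$, where $(\xi,\xi')$ is a centered Gaussian pair with unit variances and correlation $q$. Then
\[
\Gamma(q)\le\Psi(u)^2q+Cu^{-3}e^{-u^2/2}\,q^2e^{-u^2(1-|q|)/8},\qquad-1\le q\le1 .
\]
\end{lemma}

\begin{proof}
The function $\Gamma$ is continuous on $[-1,1]$ and $\Gamma(0)=0$. By Gaussian differentiation with respect to the correlation \cite{P}, for $|q|<1$,
\[
\Gamma'(q)=\P\{\xi>u,\ \xi'>u\},\qquad
\Gamma''(q)=\frac{e^{-u^2/(1+q)}}{2\pi\sqrt{1-q^2}} .
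\]
As $\Gamma''(-p)\le\Gamma''(p)$ for $p\ge0$, Taylor's formula gives $\Gamma(q)\le\Psi(u)^2q+R(|q|)$, where $R(q)=\int_0^q(q-p)\Gamma''(p)\dd p$. For $0\le p<1$ we have $\frac1{1+p}\ge\frac12+\frac{1-p}4$. Substituting $p=q-w$,
\[
R(q)\le e^{-u^2/2}e^{-u^2(1-q)/4}\int_0^q\frac{w\,e^{-u^2w/4}}{\sqrt{1-q+w}}\dd w,\qquad0\le q\le1 .
\]
If $q\ge1/2$, the integral is at most $\int_0^\infty w^{1/2}e^{-u^2w/4}\dd w\le Cq^2u^{-3}$. If $q<1/2$, it is at most $q^2$, and $e^{-u^2(1-q)/8}\le e^{-u^2/16}\le Cu^{-3}$. The claim follows in both cases.
\end{proof}

\subsection{Proof of Theorem \ref{ap}}
If $\beta\ge1/4$, then $A^2/B_U\le C$ by Lemma \ref{level}, and the theorem is trivial for $c$ small. Assume $\beta<1/4$. The variable
\[
F=\frac1U\int_0^U(Y(t)-u)_+\dd t
\]
is a convex function of $G$, and vanishes when $\sup_{[0,U]}Y\le u$. We have
\[
\E F\ge\frac1{\sqrt{2\pi}}\int_0^{1/u}w\,e^{-(u+w)^2/2}\dd w\ge cu^{-2}e^{-u^2/2}.
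\]
Moreover $U^{-2}\int_0^U\!\int_0^Ur(s-t)\dd s\dd t=V_U/A$ and $\Psi(u)\le u^{-1}e^{-u^2/2}$. By Lemmas \ref{cov} and \ref{level},
\[
\Var F=\frac1{U^2}\int_0^U\!\!\int_0^U\Gamma(r(s-t))\dd s\dd t
\le\frac{e^{-u^2}}{u^2}\,\frac{V_U}A+C\,\frac{e^{-u^2/2}}{u^4}\,\frac{B_U}{A^2}.
\]
Therefore $\Var F/(\E F)^2\le C(u^2V_U/A+e^{u^2/2}B_U/A^2)$, and Lemma \ref{pv} applies.\qed

\subsection{Proof of Theorem \ref{trig}}
Take $U=\e$ in Theorem \ref{ap}. Each inner sum in $B_\e$ has at most $2/\e$ terms, so $B_\e\le2B/\e$. Parseval's identity for the indicator of $[0,\e]$ gives $\sum_{j\ge1}\sinc^2(\pi\e j)=(1-\e)/(2\e)$. By Cauchy--Schwarz's inequality and $|\sinc|\le1$, we get $V_\e^2\le B(1-\e)/(2\e)$. This proves the upper bound.

For the lower bound, divide $[0,1]$ into $4n$ equal intervals. By Lemma \ref{rice} with $\Lambda=2\pi n$, on each of them $\sup|Y|$ exceeds $u$ with probability at most
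\[
2\Psi(u)+\tfrac12e^{-u^2/2}\le\tfrac32e^{-u^2/2}\le0.91 .
\]
Royen's inequality then gives
\[
\P\Big\{\sup_{[0,1]}|Y|\le u\Big\}\ge\big(1-\tfrac32e^{-u^2/2}\big)^{4n}\ge\exp\{-Cne^{-u^2/2}\}.\qed
\]

\section{Proof of Theorem \ref{main}}\label{s4}

\subsection{A rotation inequality}
Changing the frequencies rotates each pair $(g_k,g_k')$. The speed at which the maximum then moves is a Gaussian variable evaluated at the random location of the maximum. The following lemma shows that this random choice costs nothing.

\begin{lemma}\label{rot}
Let $G$ be a standard Gaussian vector in $\R^n$, and let $v_1,\dots,v_m\in\R^n$. Let $\tau$ be the least index maximizing $\langle v_i,G\rangle$. For any skew-symmetric $n\times n$ matrix $D$,
\[
\E\exp\Big\{\langle Dv_\tau,G\rangle-\frac12|Dv_\tau|^2\Big\}\le1 .
\]
\end{lemma}

\begin{proof}
Deleting repetitions does not change $v_\tau$, so we assume that the $v_i$ are distinct. The open cones
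\[
\mathcal C_i=\big\{x\in\R^n:\langle v_i,x\rangle>\langle v_j,x\rangle\ \text{for all }j\ne i\big\}
\]
then partition $\R^n$ up to a null set. We claim that the translates $\mathcal C_i-Dv_i$ are also pairwise disjoint. Suppose that $x-Dv_i=x'-Dv_j$, with $x\in\mathcal C_i$, $x'\in\mathcal C_j$ and $i\ne j$. By the definition of the cones, $\langle v_i-v_j,x-x'\rangle>0$. But by skew-symmetry,
\[
\langle v_i-v_j,x-x'\rangle=\langle v_i-v_j,D(v_i-v_j)\rangle=0,
\]
a contradiction. If $\gamma$ is the law of $G$, it follows that
\[
1\ge\sum_i\gamma(\mathcal C_i-Dv_i)=\sum_i\int_{\mathcal C_i}e^{\langle Dv_i,x\rangle-|Dv_i|^2/2}\dd\gamma(x).
\]
The last sum is the expectation in the statement.
\end{proof}

The computation is the Cameron--Martin formula applied cone by cone, a piecewise constant analogue of Ramer's change of variables \cite{Ra}. The injectivity argument is the usual one for monotone operators. We do not know an earlier reference for the inequality itself.

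\subsection{An intermediate approximation result}

\begin{proposition}\label{phase}
Let $T$ be a finite set. Let $\varphi_k:T\to\R$ and $b:T\to[-1,1]$ be any functions, and let $w_k$ be reals. Put $\omega^2=\sum_ka_k^2w_k^2$, $\psi_k(t,\theta)=\varphi_k(t)+\theta\,b(t)w_k$, and
\[
M(\theta)=\max_{t\in T}\sum_{k\in K}a_k\big(g_k\cos\psi_k(t,\theta)+g_k'\sin\psi_k(t,\theta)\big).
\]
Then for any real $\lambda$,
\begin{equation}\label{cosh}
\E\cosh\big(\lambda(M(1)-M(0))\big)\le e^{\lambda^2\omega^2/2}.
\end{equation}
In particular $\E|M(1)-M(0)|^2\le\omega^2$, and for $h>0$,
\begin{equation}\label{tail}
\P\{|M(1)-M(0)|>h\}\le2e^{-h^2/(2\omega^2)}.
\end{equation}
\end{proposition}

\begin{proof}
If $\omega=0$, then $M$ is constant in $\theta$, so let $\omega>0$. Put
\[
v(t,\theta)=\big(a_k\cos\psi_k(t,\theta),\ a_k\sin\psi_k(t,\theta)\big)_{k\in K},
\]
so that $M(\theta)=\max_t\langle v(t,\theta),G\rangle$. Let $D$ be the block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-w_k\\w_k&0\end{smallmatrix}\right)$. It is skew-symmetric, and for all $t,\theta$,
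\[
\partial_\theta v(t,\theta)=b(t)\,Dv(t,\theta),\qquad|Dv(t,\theta)|=\omega .
\]
Order $T$, let $\tau_\theta$ be the first point at which the maximum $M(\theta)$ is attained, and put $\xi_\theta=\langle Dv(\tau_\theta,\theta),G\rangle$. For each fixed $\theta$, Lemma \ref{rot} applied to $\pm\lambda D$ gives
\begin{equation}\label{xi}
\E\cosh(\lambda\xi_\theta)\le e^{\lambda^2\omega^2/2}.
\end{equation}

Now fix $G$. Being a maximum of finitely many smooth functions, $M$ is Lipschitz on $[0,1]$. Let $\theta\in\,]0,1[$ be a point where it is differentiable. The function $\theta'\mapsto M(\theta')-\langle v(\tau_\theta,\theta'),G\rangle$ is non-negative and vanishes at $\theta$. Hence $M'(\theta)=b(\tau_\theta)\xi_\theta$, and
\[
|M(1)-M(0)|\le\int_0^1|\xi_\theta|\dd\theta .
\]
Jensen's inequality, Fubini's theorem and \eqref{xi} yield \eqref{cosh}. Letting $\lambda\to0$ gives the second moment bound. Markov's inequality with $\lambda=h/\omega^2$ gives \eqref{tail}.
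\end{proof}

\subsection{The size of $\mu$}
Write
\begin{equation}\label{dist}
d(s,s')^2=\E\big(Z(s)-Z(s')\big)^2=4\sum_ka_k^2\sin^2\frac{\delta_k(s-s')}2 .
\end{equation}
Then $d\le2\sigma$ on $[0,U]^2$. In the other direction,
\[
\frac1U\int_0^Ud(0,t)^2\dd t=2\sum_ka_k^2\big(1-\sinc(U\delta_k)\big)\ge c\sigma^2,
\]
and so
\begin{equation}\label{t0}
d(0,t_0)\ge c\sigma\qquad\text{for some }t_0\in[0,U].
\end{equation}

\begin{proof}[Proof of Proposition \ref{size}]
By \eqref{t0}, $\mu\ge\E(Z(t_0)-Z(0))_+\ge c\sigma$. Next write $Z=Z_1+Z_2$, where $Z_1$ is the sum over $J$. We have $\sup Z_1\le\sum_{k\in J}|a_k|(g_k^2+g_k'^2)^{1/2}$. Since $\E Z_2(0)=0$,
\[
\E\sup_{[0,U]}Z_2\le\int_0^U\E|Z_2'(t)|\dd t\le U\Big(\sum_{k\notin J}a_k^2\delta_k^2\Big)^{1/2}.
\]
This proves \eqref{split}. Finally take $J=\{k:U|\delta_k|>1\}$. The last bound is then at most $\sigma$, and $Z_1$ has variance at most $\sigma^2$. By Lemma \ref{rice},
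\[
\P\Big\{\sup_{[0,U]}Z_1>\sigma z\Big\}\le\big(1+U\max_k|\delta_k|\big)e^{-z^2/2},\qquad z\ge0 .
\]
Integrating the minimum of this bound and $1$ gives the remaining claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
In (i) and (ii) we may assume that $T$ is finite. Indeed the paths are continuous, so the general case follows from Fatou's lemma along finite sets increasing to a dense subset of $T$.

\smallskip
Claim (ii) is Proposition \ref{phase} with $\varphi_k(t)=L_kt$, $b(t)=t/U$ and $w_k=U\delta_k$.

\smallskip
To prove (i), we let the perturbation run on a time variable of its own. For $s\in S=T\cup\{0\}$, put
\[
H(s)=\max_{t\in T}\sum_{k\in K}a_k\big(g_k\cos(L_kt+\delta_ks)+g_k'\sin(L_kt+\delta_ks)\big).
\]
Then $H(0)=\max_TX$ and $X^\perp(t)\le H(t)$ for $t\in T$. Hence
\begin{equation}\label{diag}
\max_TX^\perp-\max_TX\le\max_{s\in S}\big(H(s)-H(0)\big).
\end{equation}
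Fix $s,s'\in S$, and choose $w_k\in[-\pi,\pi]$ congruent to $\delta_k(s-s')$ modulo $2\pi$. Since $|w_k|\le\pi|\sin(w_k/2)|$, formula \eqref{dist} gives
\[
\omega^2=\sum_ka_k^2w_k^2\le\frac{\pi^2}4\,d(s,s')^2 .
\]
Apply Proposition \ref{phase} with $\varphi_k(t)=L_kt+\delta_ks'$ and $b\equiv1$. Then $M(0)=H(s')$ and $M(1)=H(s)$, and \eqref{tail} yields
\[
\P\big\{|H(s)-H(s')|>3z\,d(s,s')\big\}\le2e^{-z^2},\qquad z\ge0 .
\]
Thus Theorem \ref{chain} is applicable. As $\E\max_SZ\le\mu$ and $d\le2\sigma$, it follows from \eqref{diag} that
\[
\P\Big\{\max_TX^\perp-\max_TX>C(\mu+\sigma z)\Big\}\le e^{-z^2},\qquad z\ge1 .
\]
Exchanging $X$ and $X^\perp$ changes $\delta_k$ into $-\delta_k$, which affects neither $\mu$ nor $\sigma$. This proves (i) for $z\ge1$. The case $z<1$ follows from the case $z=1$ on enlarging $C$, because $\sigma\le C\mu$.

\smallskip
For (iii), note that
\[
\P\Big\{\sup_IX\le\Theta-h\Big\}\le\P\Big\{\sup_IX^\perp\le\Theta\Big\}+\P\Big\{\sup_IX^\perp-\sup_IX>h\Big\}.
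\]
By stationarity, the first two probabilities do not change when $I$ is translated. Placing $I$ inside $[0,U]$ and using (i) gives the first error term, which is trivial if $h\le C\mu$. Placing $I$ inside $[-U/2,U/2]$ and using (ii), with $U/2$ instead of $U$, gives the second.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor.weber}]
Let $C_0$ be the constant of Theorem \ref{main}. If $h\ge2C_0\mu$, the error in (iii) is at most $2\exp\{-h^2/(4C_0^2\sigma^2)\}$, and $\sigma\le C\mu$. If $h<2C_0\mu$, then $2\exp\{-ch^2/\mu^2\}\ge1$ for $c$ small. It remains to prove that $\mu\le3\Delta$.

If $U\le y$, this follows from \eqref{split} with $J=\emptyset$. Otherwise $y\le N_{\kappa_0}\le U$ by assumption, and $U|\delta_k|<1$ for $k>\kappa_0$. Taking $J=\{k\in K:k\le\kappa_0\}$ in \eqref{split},
\[
\mu\le2\sum_{y\le k<\kappa_0}|a_k|+3\Big(\sum_{\kappa_0\le k\le x}a_k^2\Big)^{1/2}.
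\]
The first sum is the second term of $\Delta$. The square root is at most the third term, as one sees by taking $j=\kappa_0$ there.
\end{proof}

\begin{proof}[Proof of Corollary \ref{wass}]
By stationarity we work on $[-U/2,U/2]$. Fix a finite subset $T$ of this interval, and a coupling $\Pi$ of $\nu_1,\nu_2$ with finite cost $p^2=\int|\lambda-\lambda'|^2\dd\Pi$. Draw independent pairs $(L_k,\ell_k)$ from $\Pi$, and take $a_k=n^{-1/2}$ for $k\le n$. By the strong law of large numbers we can fix a realization for which, as $n\to\infty$, the covariances of $X$ and $X^\perp$ on $T$ converge to those of $Y_1$ and $Y_2$, and $\sum a_k^2\delta_k^2\to p^2$.

The distance $W_2$ is lower semicontinuous under weak convergence. By Theorem \ref{main}-(ii), the laws of $\max_TY_1$ and $\max_TY_2$ are therefore at distance at most $Up/2$. Let $T$ increase to a dense set, use semicontinuity again, and minimize over $\Pi$.
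\end{proof}

\section{Optimality of the error term}\label{s5}

\subsection{Proof of Theorem \ref{opt}-(i)}
Here $X\equiv Z(0)$ and $X^\perp=Z$. Thus $W=\sup_I(Z-Z(0))\ge0$ and $\E W=\mu$. As a function of $G$, the variable $W$ is $2\sigma$-Lipschitz. The Gaussian Poincar\'e inequality gives $\Var W\le4\sigma^2\le C\mu^2$. By the Paley--Zygmund inequality, $\P\{W\ge\mu/2\}\ge c$. On the other hand $W\ge Z(t_0)-Z(0)$, so that by \eqref{t0},
\[
\P\{W\ge c\sigma z\}\ge\Psi(z)\ge ce^{-z^2}.
\]
Use the first bound if $\sigma z\le\mu$, and the second otherwise.\qed

\subsection{Proof of Theorem \ref{opt}-(ii)}
After a change of time scale and a translation, we may assume that $U=\pi$ and $I=[-\pi/2,\pi/2]$. If all the $\ell_k$ are odd integers, then $X^\perp(-\pi/2)+X^\perp(\pi/2)=0$. If all are non-zero even integers, then $\int_IX^\perp=0$. In both cases $\sup_IX^\perp\ge0$.

Let $J_1$ be the set of $k$ such that $|\delta_k|\le1$ or $\delta_k$ is within $1/2$ of an odd integer. Let $J_2=K\setminus J_1$. For $k\in J_2$, the number $\delta_k$ is within $1/2$ of a non-zero even integer. One of these two sets, call it $J$, carries at least half of the sum defining $\sigma^2$. We choose the $\ell_k$ as follows, and put $L_k=\ell_k-\delta_k$.

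\smallskip
--- If $J=J_1$, let $\ell_k$ be an odd integer nearest to $\delta_k$ for $k\in J$, and let $\ell_k=1$ otherwise.

--- If $J=J_2$, let $\ell_k$ be the even integer nearest to $\delta_k$ for $k\in J$, and let $\ell_k=2$ otherwise.

\smallskip
For $k\in J$, put $c_k=\min_{t\in I}\cos L_kt$. If $|\delta_k|\le1$, then $|L_k|=1-|\delta_k|$ and $c_k=\sin(\pi|\delta_k|/2)\ge|\delta_k|$. If $|\delta_k|>1$, then $|L_k|\le1/2$ and $c_k\ge1/\sqrt2$. Hence
\[
s^2:=\sum_{k\in J}a_k^2c_k^2\ge\frac12\sum_{k\in J}a_k^2\min(1,\delta_k^2)\ge\frac{\sigma^2}{4\pi^2}.
\]
If $U|\delta_k|\le\pi$ for all $k$, then $J=J_1=K$ and $s^2=\sum_ka_k^2\sin^2(U\delta_k/2)$.

The variable $\zeta=s^{-1}\sum_{k\in J}a_kc_kg_k$ is $\mathcal N(0,1)$. Regression on $\zeta$ gives $X=\zeta f+\widetilde X$, where $\widetilde X$ is independent of $\zeta$ and
\[
f(t)=\frac1s\sum_{k\in J}a_k^2c_k\cos L_kt\ge s,\qquad t\in I .
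\]
Let $m$ be a median of $\sup_I|\widetilde X|$. For $h>0$,
\[
\P\Big\{\sup_IX\le-h\Big\}\ge\P\Big\{\zeta\le-\frac{h+m}s\Big\}\,\P\Big\{\sup_I|\widetilde X|\le m\Big\}
\ge\frac12\,\Psi\Big(\frac{h+m}s\Big).
\]
Take logarithms, divide by $h^2$ and let $h\to\infty$.\qed

\end{document}
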